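# Games Whose Equilibria Survive Agent Limitations

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in large multiagent domains can rarely use all of their policies. Abstraction, parameter sharing and physical constraints confine each agent to a restricted policy space, and the restricted game may have no equilibrium for learning to find. Bowling and Veloso (2004) showed that equilibria survive every limitation in team games, and every convex limitation in games with uncontrolled transitions. They asked whether other such classes exist. This article proves that, when players interact in at least five independent directions, the reasons behind these two results are the only ones. Under this rank hypothesis we give three characterizations: (i) equilibria survive all convex limitations if and only if every player's value is quasiconcave in its own policy or the game is ordinally a team game, (ii) a corresponding dichotomy holds when some players have only statewise convex limitations, and (iii) equilibria survive all limitations if and only if the game is a hierarchy of ordinal teams. The proofs construct a common objective for the players from the bare existence of equilibria. Counterexamples show that a hypothesis on interaction cannot be avoided.

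## 1. Introduction

Multiagent learning algorithms usually aim at an equilibrium. Some compute one directly. Others adapt to their opponents, and can come to rest only when nobody can improve. In problems of realistic size, both kinds must work within a limited family of policies. The classical existence theorems do not cover this situation.

Bowling and Veloso (2004) modeled a limitation as a compact set of policies for each player. They showed that even convex limitations can destroy all equilibria of a stochastic game. They also found games in which this cannot happen, and their proofs rest on two mechanisms. In matrix games and no-control games, each value is linear in the player's own policy, so a fixed point theorem applies. In team games there is a single objective to maximize. They left open whether other general classes exist.

The question matters to a designer, who often knows the domain before choosing how the agents will be approximated. Which domains are safe for every such choice? Could a third mechanism protect equilibria in games that are neither concave nor cooperative?

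We show that there is no third mechanism in *fully coupled* games. These are games in which the mixed second derivatives between any two players have rank at least five at every fully mixed joint policy. Almost all games with enough states and actions are fully coupled. Our main theorem says that such a game has an equilibrium under every convex limitation exactly when all players are quasiconcave or the game has an ordinal potential. Thus one failure of quasiconcavity, by one player, forces all the players to share an objective over the whole space of fully mixed policies.

Section 2 describes stochastic games and our measure of interaction. Section 3 defines limitations and a way of magnifying them. Section 4 contains the counterexamples and the three characterizations. Section 5 draws consequences for learning, Section 6 reviews related work, and Section 7 concludes. Two proofs are deferred to appendices.

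## 2. Stochastic Games

A stochastic game has $n\ge2$ players, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$ with at least two elements, a transition function $T$, rewards $R_i$, and an initial state $s_0$.

### 2.1 Policies

A policy $\pi_i$ assigns a distribution on $\mathcal A_i$ to each state. Dropping one action per state, we record it as a vector $x_i\in\mathbb R^{m_i}$ of probabilities. These vectors form a compact convex set $\Pi_i$, whose interior $\Omega_i$ consists of the fully mixed policies. We write $\Pi=\prod_i\Pi_i$, $\Omega=\prod_i\Omega_i$ and $m=\sum_i m_i$.

### 2.2 Reward Formulations

The value $V_i(x)$ is either the discounted reward from $s_0$, or the average reward in a game where every joint policy induces an irreducible chain. In either case it is a component of the solution of a nonsingular linear system with one row per state. The probabilities $\pi_j(s,\cdot)$ enter only the row of $s$, and they enter it affinely. Cramer's rule gives

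$$V_i=N_i/D, \tag{1}$$

where $N_i$ and $D$ are polynomials of degree at most one in each coordinate, and $D$ has no zero on $\Pi$.

Our arguments use only this form, except where they mention states or rewards. They therefore also apply after we freeze some players, or divide one player's coordinates among several agents.

### 2.3 Concavity and Common Interest

**Definition 1** *Player $i$ is* quasiconcave *if $\{x_i\in\Pi_i: V_i(x_i,x_{-i})\ge c\}$ is convex for all $x_{-i}$ and $c$.*

**Definition 2** *The game is an* ordinal team *if there is a continuous $P:\Omega\to\mathbb R$ such that, for all $i$, $x\in\Omega$ and $x_i'\in\Omega_i$,*

$$\operatorname{sign}\big(V_i(x_i',x_{-i})-V_i(x)\big)=\operatorname{sign}\big(P(x_i',x_{-i})-P(x)\big).$$

The function $P$ is an ordinal potential (Monderer & Shapley, 1996). Each player ranks its own policies as it would in a team with objective $P$.

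### 2.4 Interaction Between Players

Let $g_i(x)$ be the derivative of $V_i$ with respect to $x_i$, and let $L_i(x)\subseteq\mathbb R^{m_i}$ be its kernel. A point $x\in\Omega$ is *regular* if every $g_i(x)$ is nonzero. Let

$$H_{ij}(x)=\frac{\partial^2V_i}{\partial x_i\,\partial x_j}(x),$$

viewed as a bilinear form on $\mathbb R^{m_i}\times\mathbb R^{m_j}$. Its rank counts the independent ways in which $j$ can alter the incentives of $i$. We write $H_{ji}^\top(\xi,\eta)=H_{ji}(\eta,\xi)$.

**Definition 3** *Player $j$* influences *player $i\ne j$ if $H_{ij}$ is not identically zero. The influence is* rich *if $H_{ij}(x)$ has rank at least five for every $x\in\Omega$. Two players are* coupled *if each richly influences the other. The game is* fully coupled *if all pairs are coupled.*

Restricting one argument of a bilinear form to a hyperplane lowers its rank by at most one. So a form of rank at least five has rank at least three on $L_i\times L_j$.

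**Fact 1** *Fix transitions under which every state is reachable from $s_0$. If each player has $q$ actions and $|\mathcal S|(q-n-1)>8$, then the game is fully coupled for almost all rewards. The same holds for almost all team rewards.*

For two players, nine states and four actions suffice. The proof is in Appendix A.

## 3. Limitations

### 3.1 Restricted Policy Spaces

We use the model of Bowling and Veloso (2004).

**Definition 4** *A* limitation *assigns each player a nonempty compact set $\overline\Pi_i\subseteq\Pi_i$. It is* convex *if all these sets are convex. A* restricted equilibrium *is a point $x\in\prod_i\overline\Pi_i$ at which each $x_i$ maximizes $V_i(\cdot,x_{-i})$ over $\overline\Pi_i$. A game* tolerates *a class of limitations if each of them has a restricted equilibrium.*

Players may randomize over actions as their sets permit, but they do not draw lotteries over policies.

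**Lemma 1** *Suppose continuous payoff functions on fixed compact strategy sets converge uniformly. If every game in the sequence has an equilibrium, so does the limit game.*

**Proof.** Take a convergent subsequence of equilibria and pass to the limit in the defining inequalities. □

Any limitation can be contracted slightly toward a point of $\Omega$. By Lemma 1, it is therefore enough to prove existence for limitations contained in $\Omega$.

### 3.2 Tangent Games

Very small limitations reveal the second derivatives of the values. Fix a regular point $x$.

**Definition 5** *In the* tangent game *at $x$, player $i$ chooses $(\xi_i,t_i)\in L_i\times\mathbb R$ and receives*

$$Q_i=t_i+\tfrac12H_{ii}(\xi_i,\xi_i)+\sum_{j\ne i}H_{ij}(\xi_i,\xi_j).$$

**Lemma 2** *Suppose the tangent game has no equilibrium on nonempty compact sets $K_i\subset L_i\times\mathbb R$. Then some affine images of the $K_i$ form a limitation of the original game with no restricted equilibrium.*

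**Proof.** Choose $e_i$ with $g_i(e_i)=1$, and put $x_i^\epsilon=x_i+\epsilon\xi_i+\epsilon^2t_ie_i$. For small $\epsilon>0$ this maps $K_i$ affinely into $\Omega_i$. By Taylor's theorem,

$$\epsilon^{-2}\big(V_i(x^\epsilon)-V_i(x_i,x^\epsilon_{-i})\big)\longrightarrow Q_i$$

uniformly on $\prod_jK_j$. The subtracted term does not depend on the choice of player $i$, so it does not affect equilibria. Apply Lemma 1. □

When we specify sets in a tangent game, unmentioned players are held at $(0,0)$.

## 4. Existence of Equilibria

We first record the two known mechanisms and show that weakly interacting players have others. We then derive a necessary condition and use it to prove the converses.

### 4.1 Sufficient Conditions

**Fact 2** *A game in which every player is quasiconcave tolerates convex limitations. An ordinal team tolerates all limitations.*

**Proof.** In the first case the restricted best-response sets are convex, and Kakutani's theorem applies (Bowling & Veloso, 2004, Lemma 1). In the second, take a limitation inside $\Omega$ and maximize $P$ over it. □

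The next two examples share a layout. Three players have actions $\pm1$. From $s_0$, chance leads either to a matrix game or to a corridor of two states, and afterward to an absorbing state without reward. The corridor pays only if player 1 chooses $+1$ in both of its states. Let $u,w$ be the probabilities of these choices. Let $z_i$ be the vector of player $i$'s mean actions in the matrix games. Rewards are scaled to absorb chance and discounting.

**Fact 3** *There is a game in which all players influence one another, which tolerates all limitations, and which satisfies neither condition of Fact 2.*

**Proof.** Use one matrix game. With indices modulo three, let $V_i=z_i(2z_{i-1}+z_{i+1})$, with $uw$ added to $V_1$. All influences have rank one.

Under any limitation, the available values of $z_i$ form a compact subset of $\mathbb R$. The largest $z_i$ among best responses is nondecreasing in $2z_{i-1}+z_{i+1}$. Tarski's fixed point theorem gives an equilibrium, as in Topkis (1979).

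When $2z_3+z_2=1$, the choices $(u,w,z_1)=(0,0,1)$ and $(1,1,0)$ have value $1$, while their midpoint has value $3/4$. So player 1 is not quasiconcave. With all $|z_i|=1/2$, the sign patterns

$$(+,-,-),\ (+,+,-),\ (-,+,-),\ (-,+,+),\ (-,-,+),\ (+,-,+)$$

form a cycle of strict unilateral improvements. So the game is not an ordinal team. □

**Fact 4** *There is a game in which player 2 is coupled to both other players, which tolerates convex limitations, and which satisfies neither condition of Fact 2.*

**Proof.** Use five matrix games, and let

$$V_1=V_2=-V_3=uw+\langle z_1,z_2\rangle+\langle z_2,z_3\rangle .$$

Player 1 fails quasiconcavity as before. When $z_1=0$, players 2 and 3 play Matching Pennies, so there is no potential.

Given a convex limitation, choose $(x_1,x_2)$ to maximize $\min_{x_3}V_1$. With $x_1$ fixed, $x_2$ is a maximin policy in a zero-sum game that is affine in each player. By the minimax theorem, some $x_3$ completes it to a saddle point. Also $x_1$ maximizes $uw+\langle z_1,z_2\rangle$, which is the only part of $V_1$ that it affects. Hence $x$ is a restricted equilibrium. □

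### 4.2 A Necessary Condition for Equilibria

**Definition 6** *A regular point is* balanced *if there are $\lambda_1,\dots,\lambda_n>0$ such that, for all $i\ne j$,*

$$\lambda_iH_{ij}=\lambda_jH_{ji}^\top\quad\text{on }L_i\times L_j .$$

The weights may vary from point to point, and the equation concerns only directions of first-order indifference. We obtain it from sign conditions by an elementary lemma.

**Lemma 3** *Let $A,B$ be bilinear forms of rank at least two on a product $X\times Y$ of finite-dimensional real vector spaces. Suppose $A(\xi,\eta)B(\xi,\eta)\ge0$ for all $\eta$ and all $\xi$ in a nonempty open set. Then $A=\rho B$ for some $\rho>0$.*

**Proof.** Two linear forms with a nonnegative product are linearly dependent. So $A\xi$ and $B\xi$ are dependent on an open set of $\xi$. This is a polynomial condition, so it holds for all $\xi$. Write $A\xi=\rho(\xi)B\xi$ when $B\xi\ne0$.

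If $B\xi$ and $B\xi'$ are independent, evaluating at $\xi+\xi'$ gives $\rho(\xi)=\rho(\xi')$. Otherwise compare both with a third vector whose image is independent of theirs. Thus $\rho$ is constant, and $A=\rho B$ by continuity. Since $A\neq0$, the sign condition gives $\rho>0$. □

The next lemma passes from a local condition to a global one.

**Lemma 4** *Suppose the graph of coupled pairs is connected, and every point of some nonempty open set is regular and balanced. Then the game is an ordinal team.*

The proof is in Appendix B. It shows that the players' indifference surfaces fit together into the level sets of a rational function, and then builds a potential from that function.

### 4.3 Convex Limitations

Let $\mathcal C(x)=\{\xi\in L_1(x):H_{11}(\xi,\xi)>0\}$. This is an open subset of $L_1(x)$. The following lemma adapts the second-order test for quasiconcavity (Crouzeix, 1980).

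**Lemma 5** *If player 1 is not quasiconcave and no $g_j$ is identically zero, then $\mathcal C(x)\ne\emptyset$ on some nonempty open set of regular points.*

**Proof.** By continuity, there is a fully mixed $x_{-1}$ for which $V=V_1(\cdot,x_{-1})$ is not quasiconcave on $\Omega_1$.

The critical set of $V$ is semialgebraic. Suppose it contained a connected smooth piece of a hypersurface. Then $V$ would equal a constant $c$ there, and $N_1-cD$ would vanish there together with its gradient in $x_1$. This polynomial is affine in each coordinate, and some coordinate direction is transverse to the hypersurface. It would therefore vanish on an open set, making $V$ constant. Hence the critical set has codimension at least two, and almost every segment misses it.

Choose such a segment, with direction $\xi$, along which quasiconcavity fails. Let $\psi$ be the restriction of $V$ to it. Then $\psi'$ is negative somewhere and positive at a later point $\tau_1$. Along the segment write $\xi=\tilde\xi+\psi'e$, where $e=\nabla V/|\nabla V|^2$ and $\tilde\xi\in L_1$.

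If $\mathcal C$ were empty along the segment, then $\psi''=H_{11}(\xi,\xi)\le C|\psi'|$ for a constant $C$. Let $\tau_0$ be the last zero of $\psi'$ before $\tau_1$. Then $\exp(-C\tau)\psi'(\tau)$ would be nonincreasing on $[\tau_0,\tau_1]$, which is impossible.

So at some point $g_1\ne0$ and $\mathcal C\ne\emptyset$. These two properties persist nearby. Regular points are open and dense, because each $g_j$ is rational and not identically zero. □

We now show that one player's nonconcavity constrains every pair of players, including pairs to which it does not belong.

**Lemma 6** *Let $x$ be regular with $\mathcal C(x)\ne\emptyset$. Suppose $H_{1j}(x)$ and $H_{j1}(x)$ have rank at least five for all $j\ne1$. If the game tolerates convex limitations, then $x$ is balanced.*

**Proof.** By Lemma 2, the tangent game at $x$ has an equilibrium on all nonempty compact convex sets.

*Pairs containing player 1.* Take $\xi\in\mathcal C$ and $\eta\in L_j$. Put $a=H_{1j}(\xi,\eta)$ and $b=H_{j1}(\eta,\xi)$, and suppose $ab<0$. Use the segments

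$$K_1=\{(\sigma\xi,0):|\sigma|\le1\},\qquad K_j=\{(\tau\eta,0):|\tau|\le\delta\},$$

where $\delta>0$ and $\delta|H_{jj}(\eta,\eta)|<|b|$. The payoff $Q_1$ is strictly convex in $\sigma$, so an equilibrium has $\sigma=\pm1$ and $a\sigma\tau\ge0$. The payoff $Q_j$ is then strictly monotone in $\tau$, so $b\sigma\tau>0$. This contradicts $ab<0$. Without using any rank assumption, we have shown

$$H_{1j}(\xi,\eta)\,H_{j1}(\eta,\xi)\ge0\qquad(\xi\in\mathcal C,\ \eta\in L_j). \tag{2}$$

Lemma 3 gives $\lambda_j>0$ with $H_{1j}=\lambda_jH_{j1}^\top$ on $L_1\times L_j$. Set $\lambda_1=1$.

*Other pairs.* Fix distinct $j,k\ne1$. For $\eta\in L_j$ and $\zeta\in L_k$, define linear forms $\alpha=H_{1j}(\cdot,\eta)$ and $\beta=H_{1k}(\cdot,\zeta)$ on $L_1$. Call $(\eta,\zeta)$ *admissible* if $\alpha$ and $\beta$ are independent and vanish at a common $\xi_0\in\mathcal C$.

Admissible pairs exist. Indeed, for any $\xi_0\in\mathcal C$, the available forms $\alpha$ that vanish at $\xi_0$ fill a space of dimension at least two, and likewise for $\beta$. Admissible pairs form an open set, since the common kernel of independent forms varies continuously. By bilinearity, it suffices to prove for admissible pairs that

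$$c:=\lambda_jH_{jk}(\eta,\zeta)\quad\text{equals}\quad c':=\lambda_kH_{kj}(\zeta,\eta).$$

Suppose $c\ne c'$. We construct convex sets with no equilibrium.

*The sets of players $j$ and $k$.* Let $K_j$ be the convex hull of the arc

$$\Big\{\big(u\eta,\ -\tfrac12(H_{jj}(\eta,\eta)+\kappa/\lambda_j)u^2\big):|u|\le1\Big\}.$$

Define $K_k$ in the same way from $\zeta$, with parameter $v$. Take $\kappa>1+|c|+|c'|$ so large that both arcs are graphs of concave functions. Payoffs increase in $t_j$ and $t_k$, so best responses lie on the arcs. There,

$$\lambda_jQ_j=-\tfrac\kappa2u^2+u\big(\alpha(\xi_1)+cv\big),\qquad \lambda_kQ_k=-\tfrac\kappa2v^2+v\big(\beta(\xi_1)+c'u\big).$$

If $w=(\alpha(\xi_1),\beta(\xi_1))$ is a unit vector, both maximizers are interior. Mutual best responses then satisfy

$$(u,v)=Mw,\qquad M=\begin{pmatrix}\kappa&-c\\-c'&\kappa\end{pmatrix}^{-1}. \tag{3}$$

*The set of player 1.* The matrix $M$ is not symmetric, so $\oint\langle Mw,dw\rangle>0$ for one orientation of the unit circle. A Riemann sum gives a cyclic list of unit vectors $w_1,\dots,w_N$ with

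$$\sum_r\langle w_{r+1}-w_r,Mw_r\rangle=N\delta>0 .$$

We can therefore choose numbers $b_r$ such that, for all $r$ modulo $N$,

$$b_{r+1}-b_r+\langle w_{r+1}-w_r,Mw_r\rangle=\delta. \tag{4}$$

In a fixed plane of $L_1$, choose $\xi^r$ with $(\alpha(\xi^r),\beta(\xi^r))=w_r$. Now add $r\Lambda\xi_0$ to $\xi^r$, for $r=1,\dots,N$. This leaves $w_r$ unchanged. For large $\Lambda$, it puts every difference $\xi^r-\xi^{r'}$ with $r\ne r'$ in $\mathcal C$. Let $K_1$ be the convex hull of the points

$$y_r=\big(\xi^r,\ b_r-\tfrac12H_{11}(\xi^r,\xi^r)\big).$$

Against $(u,v)$, the point $y_r$ earns $b_r+\langle w_r,(u,v)\rangle$. A convex combination with weights $p_r$ earns the corresponding average minus

$$\tfrac12\sum_{r<r'}p_rp_{r'}H_{11}(\xi^r-\xi^{r'},\xi^r-\xi^{r'}).$$

This loss is positive unless the weights are concentrated on one point. So in an equilibrium player 1 uses some $y_r$. By (3) the others reply with $Mw_r$. By (4), player 1 then gains $\delta$ by moving to $y_{r+1}$. This contradiction proves $c=c'$. □

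We can now prove the main result.

**Theorem 1** *A fully coupled game tolerates convex limitations if and only if every player is quasiconcave or the game is an ordinal team. The same holds if we assume only that each player who is not quasiconcave is coupled to all the others.*

**Proof.** Sufficiency is Fact 2. Conversely, suppose the game tolerates convex limitations and some player, say player 1, is not quasiconcave. Coupling ensures that no $g_j$ vanishes identically. Lemmas 5 and 6 give a nonempty open set of balanced points. The graph of coupled pairs contains a spanning star, so Lemma 4 applies. □

The proof uses only small limitations. When the dichotomy fails, equilibria are destroyed by a convex limitation in which at most three players have any choice and every restricted policy space has dimension at most four.

For zero-sum games, interaction at a single point is enough. This gives a converse to the minimax theorem of Sion (1958) for stochastic games.

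**Corollary 1** *Suppose a two-player zero-sum game has $\operatorname{rank}H_{12}\ge3$ at some point of $\Omega$. It tolerates convex limitations if and only if both players are quasiconcave.*

**Proof.** Sufficiency is Fact 2. Suppose the game tolerates convex limitations and player 1 is not quasiconcave. The rank bound holds on a dense open set, hence at some point supplied by Lemma 5. Since $H_{21}^\top=-H_{12}$, inequality (2) makes $H_{12}$ vanish on $\mathcal C\times L_2$, and so on $L_1\times L_2$. Its rank is then at most two, a contradiction. The case of player 2 is symmetric. □

*Example: Almost a Team.* Consider a fully coupled team game with all states reachable, in which player 1 is not quasiconcave. Take $x$ from Lemma 5. As shown in Appendix A, an arbitrarily small private reward for player 1 can change a single entry of $H_{12}(x)$ and nothing else in the tangent game. Choose an entry whose two coordinates do not vanish identically on $L_1$ and $L_2$. This excludes at most one coordinate of each player. On $L_1\times L_2$, the difference $H_{12}-H_{21}^\top$ now has rank one, while $H_{21}^\top$ has rank at least three. So $x$ is not balanced, and by Lemma 6 some convex limitation has no equilibrium.

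### 4.4 Statewise Convex Limitations

A restricted policy space is *statewise convex* if it is a product, over states, of convex sets of mixed actions. Bowling and Veloso (2004) proved existence when all players have such spaces. They also proved it when one such player controls the transitions and the others have convex spaces. Theorem 1 extends to this mixed setting.

Given a set $I$ of players, form the *split game* by replacing each player $j\notin I$ with one agent per state. The agent for $s$ chooses $\pi_j(s,\cdot)$ and receives $V_j$.

**Theorem 2** *Consider a discounted game with all states reachable. Suppose each player in $I$ is coupled to every other participant in the split game. The following are equivalent.*

1. *A restricted equilibrium exists whenever the players in $I$ have convex spaces and the others have statewise convex spaces.*
2. *Every player in $I$ is quasiconcave, or the split game is an ordinal team.*

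**Proof.** The limitations in statement 1 are exactly the convex limitations of the split game. We may assume that they lie in $\Omega$. We claim that the two games then have the same restricted equilibria.

Let $j\notin I$, and let $A_s(\sigma)$ be the advantage to $j$, under $x$, of the mixed action $\sigma$ at $s$. It vanishes at the current mixed action. For $x'=(x_j',x_{-j})$, the performance difference identity (Kakade & Langford, 2002) reads

$$V_j(x')-V_j(x)=\sum_s\nu^{x'}(s)\,A_s\big(\pi_j'(s,\cdot)\big),$$

where $\nu^{x'}(s)>0$ is the discounted occupancy of $s$. If no allowed change at a single state helps, then $A_s\le0$ on all allowed mixed actions at every $s$. Hence no allowed change helps. The reverse implication is immediate.

Both $N_j$ and $D$ are affine in the coordinates of a single agent, so every agent is quasiconcave. Apply Theorem 1 to the split game. □

### 4.5 Arbitrary Limitations

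Without convexity we can treat any pattern of influence. Draw an edge $i\to j$ when $i$ influences $j$, and call the strongly connected components *groups*. The game is a *hierarchy of teams* if each group forms an ordinal team for every fixed choice of fully mixed policies by the other players.

**Theorem 3** *Suppose every influence that is present is rich. The following are equivalent.*

1. *The game tolerates all limitations.*
2. *It tolerates all limitations with at most two policies per player.*
3. *It is a hierarchy of teams.*

**Proof.** Clearly 1 implies 2.

Assume 3, and order the groups so that no later group influences an earlier one. If $H_{ij}\equiv0$, then the gain of $i$ from a deviation does not depend on $x_j$. Given a limitation in $\Omega$, start from any allowed joint policy. Let each group in turn maximize its potential over its allowed policies. Later changes do not disturb earlier groups, so the result is an equilibrium. This proves 1.

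Assume 2. A group of one player is trivially an ordinal team. Take a larger group, freeze the other players, and fix any regular point of the resulting game. Such points form a nonempty open set. By Lemma 2, the tangent game has an equilibrium on all sets $K_i=\{(\pm\xi_i,0)\}$. Up to a constant, choosing the sign $\sigma_i$ earns $\sigma_i\sum_{j\ne i}H_{ij}(\xi_i,\xi_j)\sigma_j$.

Two players cannot be playing Matching Pennies, so $H_{ij}(\xi_i,\xi_j)H_{ji}(\xi_j,\xi_i)\ge0$. By Lemma 3, each edge $i\to j$ has a number $\rho_{ij}\ge0$ with

$$H_{ij}=\rho_{ij}H_{ji}^\top\quad\text{on }L_i\times L_j .$$

Here $\rho_{ij}=0$ if the reverse edge is absent, and $\rho_{ij}\rho_{ji}=1$ otherwise. We claim that the product of these numbers around every directed cycle is one.

Take a shortest counterexample $1\to2\to\dots\to\ell\to1$, so $\ell\ge3$. Suppose an edge $i\to j$ joins two of its vertices that are not neighbors on it. This edge closes a shorter cycle, so $\rho_{ij}>0$. The reverse edge therefore exists and closes another shorter cycle. Multiplying the two products gives a contradiction. So the cycle has no chords.

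If its product exceeds one, all of its edges are reversible, and we reverse it. We may thus assume that the product is less than one. Then there are nonzero numbers $a_i$ with

$$|a_i|>\rho_{i,i+1}|a_{i+1}|\quad\text{for all }i,\qquad\prod_ia_i<0 .$$

We choose $\xi_i\in L_i$ with $H_{i,i-1}(\xi_i,\xi_{i-1})=a_i$ for all $i$ modulo $\ell$. First choose $\xi_1$ so that $H_{21}(\cdot,\xi_1)$ is nonzero on $L_2$ and $\varphi=H_{1\ell}(\xi_1,\cdot)$ is nonzero on $L_\ell$. For $i=2,\dots,\ell-1$, the equation for $\xi_i$ defines an affine hyperplane of $L_i$ that misses the origin. Such a hyperplane lies in no proper subspace. By the rank bound, we can therefore keep $H_{i+1,i}(\cdot,\xi_i)$ nonzero on $L_{i+1}$, and make it independent of $\varphi$ when $i=\ell-1$. The last two equations for $\xi_\ell$ are then solvable.

With the players off the cycle held at zero, player $i$ earns

$$\sigma_i\big(a_i\sigma_{i-1}+\rho_{i,i+1}a_{i+1}\sigma_{i+1}\big).$$

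An equilibrium requires $a_i\sigma_i\sigma_{i-1}>0$ for all $i$. Multiplying gives $\prod_ia_i>0$, a contradiction. This proves the claim.

Every edge in the group lies on a cycle, so all its influences are mutual. The claim also gives positive weights with $\lambda_j/\lambda_i=\rho_{ij}$ on every edge. Hence every regular point is balanced, and Lemma 4 gives 3. □

### 4.6 Summary

Under the interaction hypotheses of the three theorems, the conditions for existence are as follows.

| Limitations | Equilibria always exist if and only if |
|---|---|
| Convex | all players are quasiconcave, or the game is an ordinal team |
| Convex for $I$, statewise convex otherwise | all players in $I$ are quasiconcave, or the split game is an ordinal team |
| Arbitrary | the game is a hierarchy of teams |

Fact 3 shows that Theorems 1 and 3 fail for influences of rank one. Fact 4 shows that, in Theorem 1, a connected graph of coupled pairs is not enough.

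## 5. Learning with Limitations

Usually the existence of an equilibrium says little about whether learners will reach it. Existence under all limitations says much more. An *improvement cycle* is a closed sequence of joint policies in which each step changes one player's policy and strictly raises that player's value.

**Corollary 2** *Suppose every influence that is present is rich. The game tolerates all limitations if and only if it has no improvement cycle.*

**Proof.** Without such cycles, improvement steps terminate under every finite limitation. This gives statement 2 of Theorem 3.

Conversely, suppose a hierarchy of teams has an improvement cycle. Contract the cycle slightly into $\Omega$, and consider the earliest group in which someone moves. Earlier groups are constant, and later groups do not affect its preferences. Its potential therefore increases strictly around the cycle, which is impossible. □

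In these games, agents that take turns adopting any better policy from finite sets always reach a restricted equilibrium.

When existence fails, it fails by a margin. The largest gain from a unilateral deviation is continuous and positive on a compact set, so it has a positive minimum. Learners under that limitation cannot drive their incentives to deviate to zero. Lemma 6 can certify that such a limitation exists from two derivatives at one joint policy. Its proof uses only smoothness, so this test also applies to smoothly parameterized policies, with convexity taken in parameter space.

## 6. Related Work

### 6.1 Game Theory

Quasiconcavity, potentials (Monderer & Shapley, 1996) and strategic complementarity (Topkis, 1979) are the classical sufficient conditions for pure equilibria. To our knowledge, Theorem 1 is the first to derive the alternative between the first two from existence on all convex subsets.

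Existence in every subgame has been studied for finite games. Shapley (1964) showed that a matrix has a saddle point if all of its $2\times2$ submatrices do. Takahashi and Yamamori (2002) showed that, with two players, existence in all subgames yields some improvement path to an equilibrium. Fabrikant, Jaggard and Schapira (2011) showed that even this can fail with three players. Corollary 2 excludes all cycles for any number of players, by using restrictions to stochastic policies and rich influence. Gopalakrishnan, Marden and Wierman (2014) proved that potentials are necessary for cost-sharing rules to guarantee equilibria over a whole family of games. We fix one game and vary only its limitations.

The closest local analysis is that of Ewerhart (2020), who uses small improvement cycles to derive necessary conditions on the cross derivatives of ordinal potential games. Our sign conditions are in the same spirit, although we start from existence and conclude with a potential. Equation (4) uses the idea of cyclic monotonicity (Rockafellar, 1966). The argument for Fact 4 resembles the team-maxmin construction of von Stengel and Koller (1997).

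### 6.2 Artificial Agents

The model, the question and the sufficient conditions behind our theorems come from Bowling and Veloso (2004). Markov potential games have since become a standard setting for convergence proofs (Leonardos, Overman, Panageas, & Piliouras, 2022). Our results identify when an ordinal form of that assumption is unavoidable.

Gemp et al. (2024) and Barakat, Panageas and Varvitsiotis (2026) prove existence for utilities that are nonlinear in the occupancy measure. They enlarge the class of objectives, while we restrict the policies. In robust Markov decision processes, Grand-Clément, Si and Wang (2024) prove a converse of a different kind: rectangular uncertainty is necessary for dynamic programming in full generality.

## 7. Conclusion

We asked which games keep their equilibria however the agents are limited. For fully coupled games and convex limitations, the answer is concavity or common interest. For arbitrary limitations and rich influences, the answer is a hierarchy of teams.

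Two directions remain. The first is to classify games whose interaction has low rank at some or all policies. Fact 3 shows that monotonicity must enter such a classification, and we do not claim that five is the smallest possible threshold. The second is to treat convex limitations on sparse interaction graphs, where Fact 4 shows that cooperation and competition can combine to protect equilibria.

## Appendix A. Proof of Fact 1

**Proof.** Fix $i\ne j$ and $\bar x\in\Omega$. Let $u=\pi_i(s,a)$ and $w=\pi_j(s,b)$ be coordinates at the same state, with values $\bar u,\bar w$ at $\bar x$. Add to $R_i(s,\cdot)$ a multiple of

$$(\mathbf 1[a_i=a]-\bar u)(\mathbf 1[a_j=b]-\bar w).$$

This adds the same multiple of $\nu^x(s)(u-\bar u)(w-\bar w)$ to $V_i$, where $\nu^x(s)>0$ is the occupancy of $s$. Among the first and second derivatives at $\bar x$, only the $(u,w)$ entry of $H_{ij}$ changes.

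So $|\mathcal S|(q-1)^2$ entries can be adjusted independently. A matrix of rank at most four is determined by the rows and columns through a maximal nonsingular minor. These contain at most $8(q-1)$ adjustable entries. Thus the rewards with $\operatorname{rank}H_{ij}(\bar x)\le4$ have codimension at least

$$|\mathcal S|(q-1)^2-8(q-1)>n|\mathcal S|(q-1)=\dim\Omega .$$

The set of bad pairs $(\bar x,R_i)$ is semialgebraic, so its projection to the reward space has positive codimension. There are finitely many pairs $i,j$. The argument treats one reward function at a time, so it also covers team rewards. □

## Appendix B. Proof of Lemma 4

**Proof.** Let $U$ be the given open set. We shrink it freely, keeping it open and connected. We say that a rational function is *defined* at a point if its denominator, in lowest terms, is nonzero there.

**Step 1: The weights extend to $\Omega$.** Let $i,j$ be coupled. Choose rational vector fields $X,Y$ with values in $L_i,L_j$ such that $H_{ji}(Y,X)\ne0$ on $U$. Then

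$$\rho:=\lambda_j/\lambda_i=H_{ij}(X,Y)/H_{ji}(Y,X)$$

is a rational function. On $U$, the form $H_{ij}-\rho H_{ji}^\top$ vanishes on a product of hyperplanes, so it has rank at most two. Its $3\times3$ minors therefore vanish identically.

Given $x\in\Omega$, choose a $3\times3$ submatrix of $H_{ji}^\top$ that is nonsingular at $x$. The corresponding minor is a cubic equation for $\rho$. Its coefficients are defined at $x$, and its leading coefficient is nonzero there. The rational functions defined at $x$ form a unique factorization domain, which is integrally closed. So $\rho$ is defined at $x$. By symmetry, so is $1/\rho$.

Since $\Omega$ is connected, $\rho>0$ throughout. Set $\lambda_1=1$ and follow a spanning tree of coupled pairs. All the $\lambda_i$ become rational functions that are defined and positive on $\Omega$. Regard $g_i$ as a one-form on $\Omega$, and put

$$\omega_i=\lambda_ig_i,\qquad\omega=\sum_i\omega_i .$$

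**Step 2: The form $\omega$ is integrable on $U$.** Let $E=\ker\omega$ and $L=\bigoplus_iL_i=\bigcap_i\ker\omega_i$. Choose a vector field $Z_i$ in the coordinates of player $i$ with $\omega_i(Z_i)=1$.

For fields $X$ in $L_i$ and $Y$ in $L_j$, put $G(X,Y)=\lambda_iH_{ij}(X,Y)$ if $i\ne j$, and $G(X,Y)=0$ if $i=j$. Balance says that $G$ is symmetric. For every $k$ we have $\omega_k([X,Y])=-\lambda_k\,dg_k(X,Y)$. When $i\ne j$, this equals $G(X,Y)$ for $k=i$, equals $-G(Y,X)$ for $k=j$, and is zero otherwise. When $i=j$, it is always zero. Hence

$$[X,Y]\equiv G(X,Y)(Z_i-Z_j)\pmod L. \tag{5}$$

So $[L,L]\subseteq E$. Since the graph of coupled pairs is connected, $L$ and these brackets span $E$.

For fields $A,B$ in $E$, we have $\omega([A,B])=-d\omega(A,B)$, which depends only on their values at the point. In particular $d\omega(L,L)=0$. For a third field $W$ in some $L_k$, the Jacobi identity gives

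$$d\omega(W,[X,Y])+d\omega(X,[Y,W])+d\omega(Y,[W,X])=0 .$$

Fix a point, the field $W$, and a coupled pair $i,j$. Since $G$ has rank at least three on $L_i\times L_j$, we can choose $X,Y$ so that, at this point,

$$G(W,X)=G(W,Y)=0,\qquad G(X,Y)\ne0 .$$

By (5), the last two terms of the Jacobi identity vanish there. So $d\omega(W,Z_i-Z_j)=0$.

Thus $d\omega(L,E)=0$, that is, $[L,E]\subseteq E$. The Jacobi identity now gives $[[L,L],E]\subseteq E$, and so $[E,E]\subseteq E$. By the Frobenius theorem, there is an analytic function $f$ on $U$ with $\ker df=E$. We normalize it so that $f(x^0+te)=t$ along a short segment transverse to $E$.

**Step 3: There is a nonconstant rational function $\Phi$ with $d\Phi\wedge\omega=0$.** For each player $i$, choose one of its coordinates $z$ with $\partial V_i/\partial z\ne0$ on $U$. By (1), $V_i$ is a ratio of affine functions of $z$. Replacing $z$ with $V_i$ is therefore a rational change of coordinates with a rational inverse. In the new coordinates, $L_i$ is spanned by the remaining coordinate directions of player $i$. This has two consequences.

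(a) Each $L_i$ is spanned on $U$ by vector fields whose flows are rational in time and position.

(b) A rational function whose derivatives along $L_i$ vanish is a rational function of $x_{-i}$ and $V_i$.

We follow the accessibility argument of Krener (1974). For $k=1,\dots,m$, we construct a rational map $\psi_k$ that embeds an open subset of $\mathbb R^k$ into $U$ and satisfies $f(\psi_k(t))=t_1$. Start with $\psi_1(t_1)=x^0+t_1e$.

Let $k<m$. Suppose the image of $\psi_k$ were everywhere tangent to all the fields in (a). It would then be tangent to their brackets, so its tangent spaces would contain $E$. Since $df$ is nonzero on these tangent spaces, they would have dimension $m$. Hence some field fails to be tangent at some point. Near that point, let $\psi_{k+1}(t,\tau)$ follow this field from $\psi_k(t)$ for a short time $\tau$. This preserves $f$ and completes the induction.

The $m$ components of $\psi_m$, together with $t_1$, are $m+1$ rational functions of $m$ variables. They satisfy a nonzero polynomial relation. So $f$ is algebraic over $\mathbb R(x)$. Let

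$$f^r+c_1f^{r-1}+\dots+c_r=0$$

be its minimal equation. A rational vector field $X$ with $\omega(X)=0$ has $Xf=0$. Applying it to this equation and using minimality gives $Xc_l=0$ for every $l$. Since $f$ is not constant, some $c_l$ is not constant. Take this coefficient as $\Phi$.

**Step 4: Removing the singular points.** Fix a player $i$. Write $y=x_{-i}$ and $F(x)=(y,V_i(x))$. By (b), $\Phi=\tilde\Phi\circ F$ for a rational function $\tilde\Phi(y,v)$. The derivative $\tilde\Phi_v$ is not identically zero, because $d\Phi$ is a nonzero multiple of $\omega$ and $g_i\not\equiv0$. Define

$$\theta=d\tilde\Phi/\tilde\Phi_v=dv+\sum_lp_l(y,v)\,dy_l .$$

The forms $F^*\theta$ and $\omega/\lambda_i$ are proportional, and both have $x_i$-component $g_i$. So they are equal. By Step 1, each $p_l\circ F$ is therefore defined on all of $\Omega$.

We claim that $p_l$ itself is defined at $F(x)$ for every $x\in\Omega$. Write $p_l=A/B$ in lowest terms, and suppose $B(F(x))=0$. Work in a small complex neighborhood of $x$. The zeros of $B\circ F$ form a hypersurface there. On it $A\circ F$ also vanishes, since $p_l\circ F$ is holomorphic.

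The map $F$ is a submersion outside the set $\{g_i=0\}$. That set has codimension at least five, because the Jacobian of $g_i$ contains a block $H_{ij}$ of rank at least five. Outside it, $F^{-1}\{A=B=0\}$ has codimension at least two, because $A$ and $B$ are coprime. These two sets cannot cover a hypersurface. This proves the claim.

Thus $\theta$ is analytic and nowhere zero on an open set $O\supseteq F(\Omega)$. It is integrable, being a multiple of $d\tilde\Phi$ on a dense set. By the Frobenius theorem, every point of $O$ has analytic coordinates $(y,\phi)$, ranging over a box, with $d\phi=\phi_v\theta$ and $\phi_v>0$.

In these coordinates $\tilde\Phi$ is a ratio of analytic functions, and its $y$-derivatives vanish. Restrict it to a line of constant $y$ on which its denominator is not identically zero. This gives a meromorphic function $\chi$ of one variable, and $\tilde\Phi=\chi(\phi)$ on the box by the identity theorem. The function $\chi$ is not constant.

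**Step 5: Constructing the potential.** The function $\Phi$ may have poles, and it need not be monotone in $V_i$. We correct both defects at once. Writing $\chi=a/b$ locally, with no common zero, shows that

$$\frac{\chi'}{1+\chi^2}=\frac{a'b-ab'}{a^2+b^2}$$

is analytic with isolated zeros. Hence

$$h=\frac{|\tilde\Phi_v|}{1+\tilde\Phi^2}=\frac{|\chi'(\phi)|}{1+\chi(\phi)^2}\,\phi_v$$

extends continuously to $O$, and $h(y,\cdot)$ has isolated zeros for every $y$. Locally $h\theta$ is a continuous function of $\phi$ times $d\phi$, so it is locally exact.

The form $\mu=F^*(h\theta)$ is therefore continuous and locally exact on $\Omega$. It is a nonnegative multiple of $\omega$, and on a dense set it equals $\pm d\Phi/(1+\Phi^2)$. These two properties determine $\mu$, so it does not depend on $i$.

Since $\Omega$ is convex, $\mu=dP$ for a continuously differentiable function $P$. Integrating along a segment with $y$ fixed gives

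$$P(x_i',y)-P(x_i,y)=\int_{V_i(x_i,y)}^{V_i(x_i',y)}h(y,v)\,dv .$$

The integrand is nonnegative with isolated zeros. So the left side has the sign of $V_i(x_i',y)-V_i(x_i,y)$. This holds for every player, and the game is an ordinal team. □
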